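# A Short Proof of Second-Order Convergence for El-Alem's Trust-Region Algorithm with a Nonmonotonic Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem (Ref. 1) showed that his trust-region algorithm for equality constrained optimization, whose penalty parameter may decrease, approaches the first-order and second-order necessary conditions along a subsequence. His theorem assumes bounded functions and derivatives, Lipschitz continuous Hessians, and a constraint Jacobian of uniformly full rank. It also assumes that exact Hessians are used and that the radius is not reduced after an accepted step.

We give a short, self-contained proof under the same hypotheses. If the conclusion failed, the two model decreases would add up to at least a fixed multiple of the squared radius. This one inequality bounds the penalty parameter above and the radius below, which drives the merit function to minus infinity. No preliminary proof of asymptotic feasibility is needed. For bounded iterates, we obtain a second-order limit point without assuming a continuous null-space basis.

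**Key Words:** Equality constrained optimization, trust-region methods, nonmonotonic penalty parameter, Fletcher's penalty function, second-order necessary conditions.

## 1 Introduction

We consider the problem

$$\text{(EQ)}\qquad \min\ f(x)\quad \text{s. t.}\quad h(x)=0,$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are twice continuously differentiable. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and its constraint Jacobian is $J(x)=\nabla h(x)^T$. We call $x$ a *second-order point* if $h(x)=0$ and there is a $\lambda$ such that $\nabla_x\ell(x,\lambda)=0$ and $\nabla_x^2\ell(x,\lambda)$ is positive semidefinite on the null space of $J(x)$.

The main results of Ref. 1, Theorems 4.1 and 4.2, concern subsequential convergence to such points for the algorithm of Ref. 2. We reprove both theorems, under the smoothness, boundedness and rank assumptions of Ref. 1 and with the radius rule that its analysis requires. Apart from calculus and linear algebra, we use only the optimality conditions for a quadratic over a ball, stated in (3).

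Sections 1.1 and 1.2 review earlier work and explain the simplification. Section 2 specifies the algorithm, and Section 3 lists the assumptions. The proof is in Section 4, and Section 5 comments on two details of Ref. 1.

All norms are Euclidean. A subscript $k$ refers to the iterate $x_k$ or to the step *accepted* there.

### 1.1 Trust-Region Algorithms for Problem (EQ)

The algorithm combines the step decomposition of Byrd and Omojokun (Ref. 3), Fletcher's penalty function (Ref. 4), and the predicted reduction of Powell and Yuan (Ref. 5). Its nonmonotonic penalty update comes from Ref. 2. A different nonmonotonic update is studied in Ref. 6.

The closest result to Ref. 1 is the second-order theorem of Dennis and Vicente (Ref. 7), which builds on Ref. 8. Their algorithms have a nondecreasing penalty parameter and start each iteration with a radius above a fixed threshold. More recent second-order analyses treat gradient and eigenvector steps on Fletcher's function (Ref. 9), and cubic regularization with second-order corrections (Ref. 10). These papers concern other algorithms. The only proof of the present theorem that we know of is the original one.

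### 1.2 The Earlier Proof and the Present One

The proof in Ref. 1 starts from six lemmas whose proofs are referred to other publications. It then imports three more arguments from Refs. 2 and 11, among them a bound on the penalty parameter and a separate theorem that $h(x_k)\to0$. A large reduced gradient and a large trust-region multiplier are treated as separate cases at three different stages.

We work instead with the single inequality

$$T+N\ge c\Delta^2,$$

where $T$ and $N$ are the tangential and normal model decreases and $\Delta$ is the radius. Let $\chi$ be the first-order residual. For a step satisfying this inequality, the penalty update is bounded and the predicted reduction is at least a multiple of $\Delta(\Delta+\chi)$. For a bounded penalty parameter, the prediction error is at most a multiple of $\Delta^2(\Delta+\chi)$. The factor $\Delta+\chi$ cancels, so the relative error is $O(\Delta)$ however infeasible the iterate is. The feasibility theorem and the repeated case distinctions are therefore unnecessary.

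What remains is the classical unconstrained argument, in which a lower bound on the radius forces unbounded descent; see Ref. 12, Chapter 6, and Ref. 13. Several other ingredients are also known, although we prove them here. The Cauchy and optimal decrease bounds are standard (Refs. 12, 14). The comparison of $\|h\|$ with a small multiple of $\Delta$ appears in Refs. 1, 8 and 11. The cancellation in the prediction error is the idea behind the formula of Ref. 5. Tracking the smallest recent penalty parameter goes back to Ref. 2.

## 2 Trust-Region Algorithm

Define the least-squares multiplier, the orthogonal projector onto the null space of $J$, and the projected gradient by

$$\lambda=-(JJ^T)^{-1}J\nabla f,\qquad \Pi=I-J^T(JJ^T)^{-1}J,\qquad g=\Pi\nabla f=\nabla f+J^T\lambda .$$

These are functions of $x$. Let the columns of $Z$ be an orthonormal basis of the null space of $J$, and put

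$$B=\nabla_x^2\ell(x,\lambda(x)),\qquad H=Z^TBZ,\qquad \chi=\|Z^T\nabla f\|+\|h\|=\|g\|+\|h\|.$$

When we discuss one trial step $s$, functions without a subscript are evaluated at $x=x_k$. The subscript $+$ denotes evaluation at $x+s$.

### 2.1 Computing the Trial Steps

A trial step for the radius $\Delta\in(0,\Delta_\star]$ is an orthogonal sum $s=s^n+s^t$. The normal component $s^n$ lies in the range of $J^T$ and solves

$$\min\ \|h+Js^n\|\quad\text{s. t.}\quad\|s^n\|\le\Delta. \tag{1}$$

The tangential component is $s^t=Zv$, where $v$ solves

$$\min\ p^Tv+\tfrac12v^THv\quad\text{s. t.}\quad\|v\|\le\Delta,\qquad p=Z^T(\nabla f+Bs^n). \tag{2}$$

Thus $\|s\|\le\sqrt2\,\Delta$, $Js=Js^n$ and $g^Ts^n=0$. A global solution of (2) has a multiplier $\gamma\ge0$ such that (Ref. 14)

$$(H+\gamma I)v=-p,\qquad H+\gamma I\succeq0,\qquad \gamma(\Delta-\|v\|)=0. \tag{3}$$

The normal and tangential decreases are

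$$N=\|h\|^2-\|h+Js^n\|^2\ge0,\qquad T=-p^Tv-\tfrac12v^THv\ge0.$$

### 2.2 Testing the Steps

The merit function is $\Phi(x,r)=\ell(x,\lambda(x))+r\|h(x)\|^2$. Put $\delta=\lambda_+-\lambda$ and

$$Q=-g^Ts-\tfrac12s^TBs^t-\delta^T\bigl(h+\tfrac12Js\bigr)=T+\tfrac12(s^n)^TBs^t-\delta^T\bigl(h+\tfrac12Js^n\bigr). \tag{4}$$

The actual reduction, the predicted reduction and their ratio are

$$A=\Phi(x,r)-\Phi(x+s,r),\qquad P=Q+rN,\qquad \Gamma=A/P.$$

Fix $\eta_1\in(0,1)$ and $0<a_1\le a_2<1/\sqrt2$. If $\Gamma<\eta_1$, the step is rejected, and another is computed at $x_k$ with a radius in $[a_1\|s\|,a_2\|s\|]$. Otherwise the step is accepted, and iteration $k+1$ starts with a radius in $[\Delta_k,\Delta_\star]$.

This rule for accepted steps is the one required at the end of Section 2.2 of Ref. 1. The practical variant also described there is treated in Section 5.

### 2.3 Updating the Penalty Parameter

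Fix $\rho>0$ and an integer $w\ge1$. Set $r_{-1}=\dots=r_{-w}=1$, and write

$$\underline\rho_k=\min\{r_k,\dots,r_{k-w+1}\},\qquad \overline\rho_k=\max\{r_k,\dots,r_{k-w+1}\}.$$

**Scheme 2.1.** At iteration $k$, let $\rho_{k-1}=\min\{\underline\rho_{k-1}+\rho,\ \overline\rho_{k-1}\}$. A trial step is tested with

$$r=\begin{cases}\rho_{k-1},&\text{if } Q+\tfrac12\rho_{k-1}N\ge0,\\[2pt] \rho-2Q/N,&\text{otherwise.}\end{cases} \tag{5}$$

The value for the accepted step becomes $r_k$. Values for rejected steps are discarded.

If $N=0$, then $h=0$, $s^n=0$ and $Q=T\ge0$, so (5) never divides by zero. In both cases of (5),

$$r\ge\rho_{k-1}\ge1,\qquad P\ge Q,\qquad P\ge\tfrac12rN\ge\tfrac12N. \tag{6}$$

### 2.4 Summary of the Algorithm

**Algorithm 2.1.** Choose $x_0$ and a radius in $(0,\Delta_\star]$. For $k=0,1,\dots$, proceed as follows.

*Step 1.* Stop if $x_k$ is a second-order point.

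*Step 2.* Compute $s$ from (1)-(2) and $r$ from (5).

*Step 3.* If $\Gamma<\eta_1$, reduce the radius as in Section 2.2 and return to Step 2.

*Step 4.* Set $x_{k+1}=x_k+s$ and $r_k=r$, and choose the next radius as in Section 2.2.

Step 1 stops only where it must, since $P=0$ at a second-order point. We use the least-squares multiplier at $k=0$ too, as inequality (11) of Ref. 1 presupposes. This choice plays no part in the asymptotic argument.

## 3 Assumptions

Let $\Omega$ be a convex set containing all iterates and trial points. The assumptions are those of Ref. 1.

**(A1)** The functions $f,h_1,\dots,h_m$ belong to $C^2(\Omega)$.

**(A2)** The matrix $J(x)$ has rank $m$ throughout $\Omega$.

**(A3)** The functions $f,h_1,\dots,h_m$ and their first and second derivatives are bounded on $\Omega$. So is $R(x)^{-1}$, where $R(x)$ is the triangular factor in the QR factorization of $\nabla h(x)$.

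**(A4)** The Hessians of $f,h_1,\dots,h_m$ are Lipschitz continuous on $\Omega$.

By (A2)-(A3), the singular values of $J$ have a lower bound $\sigma>0$ on $\Omega$. Since $\Omega$ is convex, $\nabla f$ and $J$ are bounded and Lipschitz continuous. The identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$ shows the same for $(JJ^T)^{-1}$, and hence for $\lambda$, $\Pi$ and $g$. In particular, $\|B\|\le b$ for some $b>0$, and $\Phi$ is bounded below on $\Omega\times[1,\infty)$.

## 4 Convergence Results

Section 4.1 contains three lemmas, and Section 4.2 deduces the theorems. Constants implied by $O(\cdot)$ depend only on $\Delta_\star$ and the bounds in (A1)-(A4).

### 4.1 Intermediate Results

The first two lemmas hold for any trial step at an iterate $x_k$, with any radius $\Delta\in(0,\Delta_\star]$, provided that $x_k+s\in\Omega$. We begin with the decrease estimates and the accuracy of the prediction.

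**Lemma 4.1.** Assume (A1)-(A4). There is a constant $C>0$ such that every trial step satisfies

$$N\ge\|h\|\min\{\|h\|,\sigma\Delta\}, \tag{7}$$

$$\gamma\Delta^2+\chi\min\{\chi,\Delta\}\le C(T+N), \tag{8}$$

$$|Q-T|\le C\|h\|\Delta, \tag{9}$$

$$|A-P|\le Cr\Delta^2(\Delta+\chi). \tag{10}$$

**Proof.** The vector $u=-J^T(JJ^T)^{-1}h$ satisfies $Ju=-h$ and $\|u\|\le\|h\|/\sigma$. If $h\ne0$, put $\alpha=\min\{1,\sigma\Delta/\|h\|\}$. Then $\alpha u$ is feasible in (1), so $N\ge(2\alpha-\alpha^2)\|h\|^2\ge\alpha\|h\|^2$. This is (7), which is trivial if $h=0$.

Since $\sigma\|s^n\|\le\|Js^n\|\le2\|h\|$ and $\delta=O(\Delta)$, the last expression in (4) gives (9).

By (3),

$$T=\tfrac12v^T(H+\gamma I)v+\tfrac12\gamma\|v\|^2\ge\tfrac12\gamma\Delta^2.$$

Comparing $v$ with the step of length $\min\{\|p\|/b,\Delta\}$ along $-p$ also gives $T\ge\frac12\|p\|\min\{\|p\|/b,\Delta\}$. Together with (7), this shows that $\theta=\max\{\|p\|,\|h\|\}$ satisfies $\theta\min\{\theta,\Delta\}=O(T+N)$. As $\chi\le\|p\|+b\|s^n\|+\|h\|=O(\theta)$, we obtain (8).

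For (10), write

$$A=\ell(x,\lambda)-\ell(x+s,\lambda)-\delta^Th_++r\bigl(\|h\|^2-\|h_+\|^2\bigr).$$

Taylor's theorem gives

$$\begin{aligned}
\ell(x+s,\lambda)&=\ell(x,\lambda)+g^Ts+\tfrac12s^TBs+O(\Delta^3),\\
h_+&=h+Js^n+O(\Delta^2),\\
g_+&=\nabla_x\ell(x+s,\lambda)+J_+^T\delta=g+Bs+J^T\delta+O(\Delta^2).
\end{aligned}$$

Insert the first two expansions into $A$ and subtract $P$. Since $\|h+Js^n\|\le\|h\|$ and $r\ge1$,

$$A-P=-\tfrac12(s^n)^T(Bs+J^T\delta)+O\bigl(r\Delta^2(\Delta+\|h\|)\bigr).$$

By the third expansion and $g^Ts^n=0$, the first term is $-\frac12(s^n)^Tg_++O(\Delta^3)$. Finally, $\Pi s^n=0$ and $\Pi_+g_+=g_+$, so

$$(s^n)^Tg_+=(s^n)^T(\Pi_+-\Pi)g_+=O\bigl(\Delta^2(\|g\|+\Delta)\bigr).$$

This proves (10). □

The next lemma is the center of the argument. One hypothesis controls the penalty parameter, the predicted reduction and the acceptance test.

**Lemma 4.2.** Assume (A1)-(A4). For each $c>0$ there is a $K>0$, independent of $k$, such that every trial step at $x_k$ with $T+N\ge c\Delta^2$ satisfies

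$$r\le\max\{\overline\rho_{k-1},K\},\qquad P\ge\Delta^2/K,\qquad |\Gamma-1|\le Kr\Delta. \tag{11}$$

**Proof.** Put $\mu=c/(2C)$. If $\|h\|\le\mu\Delta$, then $C\|h\|\Delta\le\frac12(T+N)$. Otherwise, (7) gives $\|h\|\Delta\le N/\min\{\mu,\sigma\}$. In either case, (9) yields

$$Q\ge\tfrac12T-K_0N,\qquad K_0=\max\bigl\{\tfrac12,\ C/\min\{\mu,\sigma\}\bigr\}. \tag{12}$$

Hence the second value in (5) is at most $\rho+2K_0$. The first is at most $\overline\rho_{k-1}$.

By (12) and (6), $T+N\le2Q+(2K_0+1)N\le(4K_0+4)P$. The hypothesis and (8) now give

$$\Delta(\Delta+\chi)\le2\Delta^2+\chi\min\{\chi,\Delta\}\le(2/c+C)(T+N)\le K_1P,$$

where $K_1=(2/c+C)(4K_0+4)$. Thus $P\ge\Delta^2/K_1$, and dividing (10) by $P$ gives $|\Gamma-1|\le CK_1r\Delta$. Take $K=\max\{\rho+2K_0,K_1,CK_1\}$. □

The last lemma disposes of the nonmonotonicity.

**Lemma 4.3.** If an infinite sequence $\{r_k\}$ generated by Scheme 2.1 is bounded, then it converges.

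**Proof.** We have

$$r_k\ge\rho_{k-1}\ge\min\{\underline\rho_{k-1}+\rho,\ r_{k-1}\}\ge\underline\rho_{k-1}. \tag{13}$$

So $\underline\rho_k$ is nondecreasing and has a finite limit $r_\star$. For large $k$, we have $\underline\rho_{k-1}+\rho>r_\star$, and then (13) shows that $r_{k-1}>r_\star$ implies $r_k>r_\star$. If a sufficiently late term exceeded $r_\star$, all subsequent terms would too, and eventually $\underline\rho_k>r_\star$. This is impossible. Therefore $\underline\rho_k\le r_k\le r_\star$ for large $k$, and $r_k\to r_\star$. □

### 4.2 Main Result

We first prove Theorem 4.1 of Ref. 1, including the fact that every iteration ends.

**Theorem 4.1.** Assume (A1)-(A4). Either Algorithm 2.1 stops at a second-order point, or it generates an infinite sequence of iterates with

$$\liminf_{k\to\infty}\bigl[\,\|Z_k^T\nabla f(x_k)\|+\|h(x_k)\|+\gamma_k\,\bigr]=0.$$

**Proof.** Dividing (8) by $\Delta^2$ gives $C(T+N)/\Delta^2\ge\gamma+\min\{\chi^2/\Delta_\star^2,\ \chi/\Delta_\star\}$. So for each $\varepsilon>0$ there is a $c\in(0,\sigma^2]$ such that, for every trial step,

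$$\chi+\gamma\ge\varepsilon\quad\Longrightarrow\quad T+N\ge c\Delta^2. \tag{14}$$

If $x_k$ is not a second-order point, then $\chi>0$ or $H$ has a negative eigenvalue. By (3), $\chi+\gamma$ then has a positive lower bound over all trial steps at $x_k$. By (14) and Lemma 4.2, these steps have $P>0$, hence $s\ne0$, and $\Gamma\to1$ as $\Delta\to0$. Each rejection multiplies the radius by at most $\sqrt2a_2<1$, so some step is accepted.

Now suppose that the sequence is infinite and that $\chi_k+\gamma_k\ge\varepsilon>0$ for all $k\ge k_0$. By (14),

$$T_k+N_k\ge c\Delta_k^2,\qquad k\ge k_0. \tag{15}$$

Let $K$ be given by Lemma 4.2 for the smaller constant $a_1^2c$. Then (11) holds for all these accepted steps.

*The penalty parameter converges.* By (11), $\overline\rho_k\le\max\{\overline\rho_{k-1},K\}$ for $k\ge k_0$. Hence $r_k\le\overline\rho_k\le\bar r:=\max\{\overline\rho_{k_0-1},K\}$, and Lemma 4.3 applies.

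*The radius is bounded away from zero.* Let $k>k_0$. If iteration $k$ has no rejection, then $\Delta_k\ge\Delta_{k-1}$.

Otherwise, let $s'$ be its last rejected step, and mark the associated quantities with primes. If $\hat\Delta$ is the radius used to compute $s'$, then $a_1\|s'\|\le\Delta_k<\hat\Delta$. Both components of $s'$ therefore have norm at most

$$\Delta':=\min\{\hat\Delta,\ \Delta_k/a_1\}\in[\Delta_k,\ \Delta_k/a_1].$$

So $s'$ also solves (1)-(2) for the radius $\Delta'$, with the same $T'$, $N'$, $r'$ and $\Gamma'$.

If $\|h_k\|>\sigma\Delta_k$, then (7) gives $N'\ge\sigma^2\Delta_k^2$. If $\|h_k\|\le\sigma\Delta_k$, then $s'$ and $s_k$ have the same normal component, namely the vector $u$ from the proof of Lemma 4.1. In that case $N'=N_k$, and $T'\ge T_k$ because $\Delta'\ge\Delta_k$. By $c\le\sigma^2$ and (15), both cases give

$$T'+N'\ge c\Delta_k^2\ge a_1^2c\,(\Delta')^2.$$

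Thus (11) holds for $s'$. Since $s'$ was rejected,

$$1-\eta_1<|\Gamma'-1|\le K\bar r\Delta'\le K\bar r\Delta_k/a_1.$$

By induction on $k$,

$$\Delta_k\ge\underline\Delta:=\min\{\Delta_{k_0},\ a_1(1-\eta_1)/(K\bar r)\}>0,\qquad k\ge k_0.$$

*The merit function tends to $-\infty$.* For $k\ge k_0$, we have $A_k\ge\eta_1P_k\ge\eta_1\underline\Delta^2/K$. Hence

$$\Phi(x_{k+1},r_{k+1})-\Phi(x_k,r_k)\le-\eta_1\underline\Delta^2/K+(r_{k+1}-r_k)\|h_{k+1}\|^2.$$

The last term tends to zero, because $r_k$ converges and $h$ is bounded. So $\Phi(x_k,r_k)\to-\infty$, contradicting the lower bound on $\Phi$. □

Theorem 4.2 of Ref. 1 follows, and its assumption that $Z(x)$ is continuous can be dropped. If $\Omega$ is not closed, we extend $f$, $h$ and their first two derivatives to its closure by Lipschitz continuity.

**Theorem 4.2.** Assume (A1)-(A4). If Algorithm 2.1 generates a bounded infinite sequence of iterates, then one of its limit points is a second-order point.

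**Proof.** By Theorem 4.1, there is a subsequence along which $\chi_k+\gamma_k\to0$ and $x_k\to x_\star$. By continuity, $h(x_\star)=0$ and $\nabla_x\ell(x_\star,\lambda(x_\star))=g(x_\star)=0$.

Let $J(x_\star)d=0$ and put $d_k=\Pi(x_k)d$. Then $d_k\to d$ along the subsequence, and (3) gives $d_k^TB_kd_k\ge-\gamma_k\|d_k\|^2$. In the limit, $d^T\nabla_x^2\ell(x_\star,\lambda(x_\star))\,d\ge0$. □

## 5 Concluding Remarks

We have derived both convergence theorems of Ref. 1 from the inequality $T+N\ge c\Delta^2$. The following comments are not needed for the proof.

**The prediction error.** Lemma 4.6 of Ref. 1 states a bound like (10) with $\|h\|$ in place of $\chi$. The gradient term cannot be omitted if the constant is to depend only on the problem data. Take $f(y,z)=-y$ and $h(y,z)=z+y^2/2$, and start at $(0,-\Delta)$ with radius $\Delta$. Then $B=0$, $s=(\Delta,\Delta)$, $\delta=\Delta/(1+\Delta^2)$ and $r=1$. It follows that $A-P=-\Delta^2/2+O(\Delta^3)$, although $\|h\|=\Delta$. The additional term costs nothing in Lemma 4.2, because $\chi$ also appears in the lower bound on $P$.

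**The practical radius rule.** Ref. 1 also describes a rule that may shrink the radius after an accepted step. Let $\Delta^+$ be the first radius of iteration $k+1$, and put $\tau_k=\min\{\Delta_k,\|s_k\|\}$. If the expansion factor $a_3$ of that rule is at least $1$, then $a_2\tau_k\le\Delta^+\le\Delta_\star$ always. Moreover, $\Delta^+\ge\tau_k$ whenever $\Gamma_k\ge\eta_2$, for a fixed $\eta_2<1$.

Both theorems hold for every rule with these properties. In the proof of Theorem 4.1, only the case of an iteration without rejection changes. Let $k\ge k_0$. If $\|s_k\|<\Delta_k$, both trust-region constraints are inactive, so

$$\gamma_k=0,\qquad h_k=-J_ks_k,\qquad Z_k^T\nabla f_k=-Z_k^TB_ks_k.$$

Then $\varepsilon\le\chi_k\le L\|s_k\|$ for a constant $L$. Thus $\tau_k\ge\min\{\Delta_k,\varepsilon/L\}$ in all cases. Put $\tau=\min\{\varepsilon/L,(1-\eta_2)/(K\bar r)\}$. If $\Delta_k\le\tau$, then (11) gives $\Gamma_k\ge\eta_2$, so $\Delta^+\ge\Delta_k$. Otherwise, $\Delta^+\ge a_2\tau$. The induction therefore goes through with $\min\{\underline\Delta,a_2\tau\}$ in place of $\underline\Delta$.

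The restriction $a_3\ge1$ is necessary for this extension. With $1/\sqrt2<a_3<1$, take $f(y,z)=y$ and $h(y,z)=z$, and start at the origin. Every step has $\Gamma_k=1$, and the practical rule gives $\Delta_{k+1}=a_3\Delta_k$. The iterates then converge to a nonstationary point.

## 6 References

1. EL-ALEM, M. M., *Convergence to a Second-Order Point of a Trust-Region Algorithm with a Nonmonotonic Penalty Parameter for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 91, No. 1, 1996. Numbering follows Report CRPC-TR96654, Rice University, 1996.

2. EL-ALEM, M. M., *A Robust Trust-Region Algorithm with a Nonmonotonic Penalty Parameter Scheme for Constrained Optimization*, SIAM Journal on Optimization, Vol. 5, pp. 348-378, 1995.

3. OMOJOKUN, E., *Trust Region Strategies for Optimization with Nonlinear Equality and Inequality Constraints*, PhD Thesis, University of Colorado, Boulder, Colorado, 1989.

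4. FLETCHER, R., *A Class of Methods for Nonlinear Programming with Termination and Convergence Properties*, Integer and Nonlinear Programming, Edited by J. Abadie, North-Holland, Amsterdam, 1970.

5. POWELL, M. J. D., and YUAN, Y., *A Trust Region Algorithm for Equality Constrained Optimization*, Mathematical Programming, Vol. 49, pp. 189-211, 1991.

6. GOMES, F. A. M., MACIEL, M. C., and MARTÍNEZ, J. M., *Nonlinear Programming Algorithms Using Trust Regions and Augmented Lagrangians with Nonmonotone Penalty Parameters*, Mathematical Programming, Vol. 84, pp. 161-200, 1999.

7. DENNIS, J. E., and VICENTE, L. N., *On the Convergence Theory of Trust-Region-Based Algorithms for Equality-Constrained Optimization*, SIAM Journal on Optimization, Vol. 7, pp. 927-950, 1997.

8. DENNIS, J. E., EL-ALEM, M., and MACIEL, M. C., *A Global Convergence Theory for General Trust-Region-Based Algorithms for Equality Constrained Optimization*, SIAM Journal on Optimization, Vol. 7, pp. 177-207, 1997.

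9. GOYENS, F., EFTEKHARI, A., and BOUMAL, N., *Computing Second-Order Points under Equality Constraints: Revisiting Fletcher's Augmented Lagrangian*, arXiv:2204.01448, 2022.

10. DIMOU, N., and O'NEILL, M. J., *A Sequential Cubic Programming Method with Second-Order Complexity Guarantees for Equality Constrained Optimization*, arXiv:2604.02747, 2026.

11. EL-ALEM, M. M., *A Global Convergence Theory for the Celis-Dennis-Tapia Trust-Region Algorithm for Constrained Optimization*, SIAM Journal on Numerical Analysis, Vol. 28, pp. 266-290, 1991.

12. CONN, A. R., GOULD, N. I. M., and TOINT, P. L., *Trust-Region Methods*, SIAM, Philadelphia, Pennsylvania, 2000.

13. RIEUSSEC, J., and BASTIN, F., *Structural Conditions on Trust-Region Radius Updates. Part II: Second-Order Convergence and Asymptotic Radius Behaviour*, arXiv:2610.26137, 2026.

14. MORÉ, J. J., and SORENSEN, D. C., *Computing a Trust Region Step*, SIAM Journal on Scientific and Statistical Computing, Vol. 4, pp. 553-572, 1983.
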